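# Cross-Section Averages or Principal Components? Sharp Sample-Size Thresholds for Comparing Factor-Augmented Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors in a forecasting regression can be estimated by cross-section averages (CAs) or by principal components (PCs). We determine when the data can reveal which choice is better, and when something better can be learned. Consider an approximate factor model with $M$ series and $T$ periods. The two forecasts can be ranked consistently if and only if $T/M\to\infty$. Whether the CAs encompass the whole panel can be tested consistently if and only if $T/M^{3/2}\to\infty$. Efficient weights can be learned if and only if $T/M^2\to\infty$. These thresholds apply to all procedures, with stationary or persistent factors. We also find the exact constants, and show that plain PCs are minimax whenever $T=o(M^2)$. Finally, if the idiosyncratic components are uncorrelated across three groups of blocks and unrestricted within them, each threshold falls by exactly a factor of $M$. Two groups are not enough.

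**JEL Classification:** C12; C38; C53.

**Keywords:** Forecast comparison; factor-augmented regression; cross-section averages; principal components; minimax optimality.

## 1 Introduction

A diffusion index forecast compresses a large panel into a few weighted averages and regresses the target on them. The weights usually come from PCs (Stock and Watson, 2002). When the series are organised in blocks, simple block averages are an alternative (Pesaran, 2006; Karabiyik and Westerlund, 2021). Both choices are consistent under the approximate factor structure of Chamberlain and Rothschild (1983). Each can be tested against a benchmark without factors: see Gonçalves et al. (2017) and Margaritella and Stauskas (2024) for PCs, and Stauskas and Westerlund (2022) and Morico and Stauskas (2025) for CAs.

Morico and Stauskas (2025) favour CAs for their robustness and their use of the block structure. This raises the question of whether CAs forecast as well as PCs, or as well as the panel allows. Their theory cannot settle it. Like the other studies above, it shows that the factor estimation error is negligible, and that error is all that separates the competitors.

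We answer the question by finding necessary and sufficient sample sizes for three tasks.

| Task | Approximate factor model | Three uncorrelated groups |
|---|---|---|
| Rank CAs and PCs | $T/M\to\infty$ | $T\to\infty$ |
| Test whether CAs encompass the panel | $T/M^{3/2}\to\infty$ | $T/M^{1/2}\to\infty$ |
| Learn efficient weights | $T/M^{2}\to\infty$ | $T/M\to\infty$ |

All six entries have one explanation. The best weights depend on the idiosyncratic noise that lies along the loadings, and the factors hide that noise. Information about it therefore comes mixed with errors of variance of order one. Three uncorrelated groups let the averages of two groups remove the factors from the third, which cuts that variance to order $1/M$.

The closest earlier results concern rates. Bing et al. (2021) bound the excess risk of PC regression and show that a term of order $1/M$ is unavoidable. Fan and Liao (2022) and Boot and Keijsers (2025) give rates for other weighting schemes. Rates do not separate our competitors, which differ in the constant in front of $1/M$. Formulas for such constants are known (Bai, 2003; Choi, 2012; Barigozzi et al., 2026), and the efficient one is attainable under a sparse idiosyncratic covariance (Bai and Liao, 2013; Li et al., 2018). Gonçalves and Perron (2020) show that the sample covariance of PC residuals cannot estimate them. Westerlund and Urbain (2015) compare CAs and PCs for slope estimation. To our knowledge, the thresholds above and their constants are new.

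Several tools are borrowed. Rotations that mix common and specific components are classical (Guttman, 1955). Our ranking statistic has the form of Vuong (1989). The Gaussian problems to which we reduce are those of Pinsker (1980) and Ingster and Suslina (2003). The three-group construction adapts ideas of Grubbs (1948) and Anderson and Rubin (1956).

Section 2 gives the setup, Section 3 the results, and Section 4 their implications at the dimensions of the EA-MD-QD dataset. Proofs are in the Appendix. We write $\|\cdot\|$ for the spectral norm, $P_B$ for the projection on $\operatorname{col}(B)$, and $P_B^\perp=I-P_B$. The standard normal distribution function is $\Phi$, with upper $a$-quantile $z_a$. Generic positive constants are $c$ and $C$. Limits are taken as $M,T\to\infty$, and the data-generating process (DGP) may change with $(M,T)$.

## 2 Econometric Setup

For $t=1,\dots,T$, let
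$$y_{t+1}=\theta'w_t+\alpha'f_t+u_{t+1},\qquad x_t=\Lambda f_t+e_t,\qquad \Sigma=\operatorname{Var}(e_t).$$
The predictors $w_t\in\mathbb R^q$ and the panel $x_t\in\mathbb R^M$ are observed, and $f_t\in\mathbb R^r$ is latent. In stacked form, $y=W\theta+F\alpha+u$, $X=F\Lambda'+E$ and $Z=[W,F]$. The CAs are $A'x_t$ for a known $M\times m$ matrix $A$ with $m\ge r$, so redundant averages are allowed.

If $\Lambda'b=\alpha$, the forecast $\theta'w_t+b'x_t$ has mean squared forecast error (MSFE) $\sigma^2+b'\Sigma b$, whatever the factor dynamics. We therefore measure an *index* $B'x_t$ by
$$V(B)=M\min\{b'\Sigma b:\ b\in\operatorname{col}(B),\ \Lambda'b=\alpha\},$$
with $\min\emptyset=\infty$. When the inverses exist, the minimiser is
$$b(B)=\Pi_B\alpha,\qquad \Pi_B=B(B'\Sigma B)^{-1}B'\Lambda\big[\Lambda'B(B'\Sigma B)^{-1}B'\Lambda\big]^{-1}.\tag{2.1}$$
With stationary predictors, the best linear forecast from $(w_t,B'x_t)$ has MSFE $\sigma^2+V(B)/M+O(M^{-2})$ provided $\|\Pi_B\|=O(M^{-1/2})$.

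The subscripts $CA$, $PC$ and $*$ refer to $B=A$, $B=\Lambda$ and $B=I_M$. Thus $b_{PC}=\Lambda(\Lambda'\Lambda)^{-1}\alpha$, and $b_*$ is the infeasible GLS weight vector. Define
$$\delta=V_{CA}-V_{PC},\qquad \Delta(B)=V(B)-V_*,\qquad d^2=M(b_{CA}-b_{PC})'\Sigma(b_{CA}-b_{PC}).$$
Since $\Sigma b_*\in\operatorname{col}(\Lambda)$, we also have $\Delta(B)=M(b(B)-b_*)'\Sigma(b(B)-b_*)$.

Fix a sequence $(M,T,A)$. A task is *solvable* if a single procedure achieves the following along every sequence of DGPs that satisfies the maintained assumptions.

* **Ranking.** It returns the sign of $\delta$ with probability tending to one whenever $\liminf|\delta|>0$.
* **Encompassing.** Its rejection probability tends to zero if $\Delta_{CA}=0$, and to one if $\liminf\Delta_{CA}>0$.
* **Efficient weighting.** It returns an index $\widetilde B$ with $o(M)$ columns such that $\Delta(\widetilde B)\to_p0$.

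### 2.1 Test Statistics

Let $\widehat U$ contain the $r$ leading right singular vectors of $X$. Regress $y$ on $W$ together with $XA$, $X\widehat U$ or $X$. Call the residual vectors $\widehat u_{CA}$, $\widehat u_{PC}$ and $\widehat u_*$, and put $S_j=\|\widehat u_j\|^2$. With $(k_{CA},k_{PC},k_*)=(m,r,M)$ and $\widehat\sigma^2=S_*/(T-q-M)$, define
$$\widehat\delta=\frac MT(S_{CA}-S_{PC}),\qquad \widehat\Delta_j=\frac MT\big[S_j-S_*-(M-k_j)\widehat\sigma^2\big],$$
$$s_1=\frac{S_{CA}-S_{PC}}{2\sqrt{S_{PC}/T}\,\|\widehat u_{CA}-\widehat u_{PC}\|},\qquad s_2=\frac{T\widehat\Delta_{CA}}{\sqrt2\,\widehat\sigma^2M^{3/2}}.$$
The regression on $X$ is used only when $M=o(T)$. Let $\widehat b$ be its coefficient on $X$. We shrink $\widehat b$ towards the PCs in James–Stein fashion, through the $r$-column index
$$\widehat B=\widehat U+\widehat\pi\,\frac{P_{\widehat U}^\perp\widehat b\,\widehat b'\widehat U}{\|\widehat U'\widehat b\|^2},\qquad \widehat\pi=\frac{\max(\widehat\Delta_{PC},0)}{\max(\widehat\Delta_{PC},0)+\widehat\sigma^2M^2/T}.$$

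### 2.2 Assumptions

**Assumption 1.** Given its own past, $u_t$ has mean zero and variance $\sigma^2>0$. Moreover, $\mathbb Eu_t^4\le C$.

**Assumption 2.** $Z$ has full column rank, $\|P_Zu\|=O_p(1)$ and $\|(F'P_W^\perp F)^{-1}\|=O_p(T^{-1})$.

**Assumption 3.** $e_t=\sum_{i\ge0}C_i\epsilon_{t-i}$ with $\sum_i\|C_i\|\le C$. The entries of the $\epsilon_t$ are independent, standardised, uniformly sub-Gaussian and independent of $(Z,u)$. The eigenvalues of $\Sigma$ lie in $[\underline c,\overline c]\subset(0,\infty)$.

**Assumption 4.** $q$, $r$ and $m$ are fixed and known. The singular values of $\Lambda/\sqrt M$, $\sqrt MA$ and $A'\Lambda$, and $\|\alpha\|$, are bounded away from zero and infinity.

The last assumption is imposed only where stated.

**Assumption 5.** The series form three known groups, and $\Sigma$ is block diagonal across them. For each group $j$, some $r$ known columns of $A$, denoted $A_j$, are supported on that group, with $\|(A_j'\Lambda)^{-1}\|\le C$. Also, $C_i=0$ for $i>T/6$, and $\|(F'F)^{-1}\|=O_p(T^{-1})$ holds within each fifth of the sample.

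Assumption 2 covers stationary, mildly integrated and unit-root predictors. Assumption 3 permits serially correlated idiosyncratics alongside any of these, and imposes no sparsity. The constants may differ between sequences of DGPs, and no procedure needs to know them.

Our lower bounds use two kinds of DGP. Both satisfy Assumptions 1–4 and have i.i.d. Gaussian $e_t$.

* In a *static design*, $(w_t',f_t',u_{t+1}/\sigma)'$ is i.i.d. standard normal.
* In a *dynamic design*, $(f_t',u_{t+1})'=\zeta_t+\varpi\nu_t$, where $\varpi>0$ is fixed, $\nu_t$ is i.i.d. standard normal, and $\zeta_t$ is an arbitrary process. The vector $w_t$ consists of lags of $y$ and other variables. Those variables, $\{\zeta_t\}$ and the initial values are jointly independent of $\{\nu_t\}$.

Dynamic designs allow $f_t=Rf_{t-1}+v_t$ with any bounded $R$ and i.i.d. nonsingular Gaussian $(v_t,u_t)$. In that case the covariance of the stacked factors and errors is at least $c(1+\|R\|)^{-2}I$, so white noise can be split off.

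## 3 Main Results

We first construct DGPs that are hard to tell apart but favour different weights. Let $p=M-r$ and $\Psi=(\Lambda'\Sigma^{-1}\Lambda)^{-1}$, and let $K$ be an $M\times p$ matrix with $KK'=\Sigma-\Lambda\Psi\Lambda'$. A Gaussian $e_t$ can be written as $\Lambda\eta_t+K\xi_t$, with independent $\eta_t\sim N(0,\Psi)$ and $\xi_t\sim N(0,I_p)$.

Put $h=(\Lambda'\Lambda)^{-1}\alpha/\|b_{PC}\|^2$, so that $\alpha'h=1$ and $\|h\|=O(1)$. For $\gamma\in\mathbb R^p$, let $\mathbb P_\gamma$ be the DGP obtained by replacing $e_t$ with
$$e_t^\gamma=e_t-\Lambda h\,\gamma'\xi_t,$$
and write $\Sigma_\gamma=\operatorname{Var}(e_t^\gamma)$. Throughout, $\sqrt M\|\gamma\|$ is bounded by a fixed constant.

We call a family indexed by $\gamma$ *$\omega$-simulable* if the following holds for each $k$-dimensional subspace $\mathcal S\subset\mathbb R^p$. For unknown $\gamma\in\mathcal S$, take one draw in $\mathcal S$,
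$$Y\sim N(\gamma,\omega^2I_k/n),\qquad n=(\sqrt T+\sqrt k+T^{1/4})^2.\tag{3.1}$$
From $Y$ and independent random numbers, one can generate a sample $(y,W,X)$ whose law is within $e^{-\sqrt T/2}$ of the true law in total variation.

**Lemma 1.** *Start from any dynamic design. The DGPs $\mathbb P_\gamma$ satisfy Assumptions 1–4 and are $\omega$-simulable with $\omega^2=\varpi^2/(1+\|h\|^2)$. Under $\mathbb P_\gamma$,*
$$\Delta(B)=M\operatorname{dist}^2(\gamma,\mathcal L(B)),\qquad \mathcal L(B)=\{K'b:\ b\in\operatorname{col}(B),\ \Lambda'b=\alpha\}.\tag{3.2}$$

The choice $\gamma=K'b_{CA}$ makes the CAs fully efficient, and $\gamma=K'b_{PC}$ does the same for the PCs. The loadings, the factors and the target are identical in the two cases. In static designs, a small change of loadings removes all trace of $\gamma$ from the panel.

**Lemma 2.** *Start from any static design. There is a $\sigma$-simulable family of static designs $\mathbb Q_\gamma$, with $\mathbb Q_0=\mathbb P_0$, under which the law of $X$ does not depend on $\gamma$. The values of $\Lambda/\sqrt M$, $\alpha$, $\Sigma$, $V_{CA}$, $V_{PC}$, $V_*$ and $d^2$ under $\mathbb Q_\gamma$ and $\mathbb P_\gamma$ differ by $O(M^{-1})$. Under $\mathbb Q_\gamma$, uniformly in $B$,*
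$$\Delta(B)\ge M\operatorname{dist}^2(\gamma,\operatorname{col}(K'B))-O(M^{-1}).\tag{3.3}$$

We thus face a vector with about $M$ coordinates and squared length of order $1/M$, observed with variance of order $1/T$ per coordinate. The three tasks amount to choosing between two values, detecting a nonzero value, and estimating the vector.

**Theorem 1.** *Under Assumptions 1–4:*

*(a) Ranking is solvable if and only if $T/M\to\infty$.*

*(b) Encompassing is solvable if and only if $T/M^{3/2}\to\infty$.*

*(c) Efficient weighting is solvable if and only if $T/M^2\to\infty$.*

*The solutions are provided by $\widehat\delta$, $\widehat\Delta_{CA}$ and $\widehat B$. Necessity holds for every dynamic design, even if everything except $\Sigma$ is known. For (a), this last statement assumes $\liminf\sqrt M\|P_A^\perp b_{PC}\|>0$.*

The proviso only excludes loadings for which the CAs already span the PC weights. The lower bounds cover every function of the data, including recursive out-of-sample comparisons and cross-validation. They also show that, for given $T$, a larger panel makes all three tasks harder.

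The next two theorems give the exact constants.

**Theorem 2.** *Let Assumptions 1–4 hold with i.i.d. Gaussian $e_t$, and let $\mu\in[-\infty,\infty]$.*

*(a) Suppose $\liminf d>0$, $M=O(T)$, $T=o(M^3)$, and either $m=r$ or $M=o(T)$. If $\sqrt{T/M}\,\delta/(2\sigma d)\to\mu$, then $\mathbb P(s_1>z_a)\to\Phi(\mu-z_a)$ for every $a\in(0,1)$.*

*(b) Suppose $M=o(T)$ and $T=o(M^2)$. If $T\Delta_{CA}/(\sqrt2\sigma^2M^{3/2})\to\mu$, then $\mathbb P(s_2>z_a)\to\Phi(\mu-z_a)$ for every $a\in(0,1)$.*

*(c) Neither power function can be improved. Take a static design as in (a) with $\delta=0$, or as in (b) with $\Delta_{CA}=0$ and $M^{3/2}=O(T)$. Take any test with asymptotic level $a$ at this design, and any $\mu\in(0,\infty)$. Then there is a sequence of static designs with that value of $\mu$ along which the power is at most $\Phi(\mu-z_a)+o(1)$.*

**Theorem 3.** *Let Assumptions 1–4 hold with given $\underline c,\overline c,\sigma$. Suppose $M\|b_{PC}\|^2\to\beta$ and $T/M^2\to\kappa\in[0,\infty)$. Put*
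$$g=\beta\big(\sqrt{\overline c}-\sqrt{\underline c}\big)^2,\qquad \mathcal R=\frac{g}{1+\kappa g/\sigma^2}.$$

*(a) $\Delta(\widehat U)\le g+o_p(1)$. If $\kappa>0$, then $\Delta(\widehat B)\le\mathcal R+o_p(1)$.*

*(b) For every data-dependent index $\widetilde B$ with $o(M)$ columns and every $\varepsilon>0$, there is a sequence of static designs with these constants along which $\mathbb P(\Delta(\widetilde B)\ge\mathcal R-\varepsilon)\to1$.*

*(c) For given loadings, the supremum of $\Delta_{CA}$ over $\Sigma$ is at least*
$$\big(\sqrt g+(\underline c\,\overline c)^{1/4}\sqrt M\|P_A^\perp b_{PC}\|\big)^2+o(1).$$

So $\mathcal R$ is the minimax inefficiency. When $T=o(M^2)$, plain PCs attain it, and no supervised or GLS-type reweighting has a better guarantee. CAs have a strictly worse guarantee unless they asymptotically span the PC weights. Yet by Lemma 1 they may be fully efficient for the data at hand.

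We now use the block structure. Let $J_i$ be the diagonal matrix that selects group $i$. On a subsample of length $T'$, compute
$$\widehat\Sigma=\frac1{2T'}\sum_{(i,j,k)}J_iX'P^\perp_{XA_j}P^\perp_{XA_k}XJ_i,\tag{3.4}$$
where the sum runs over the six permutations of $(1,2,3)$. Group $i$ is cleared of the factors twice, by the averages of two different groups, and the two sets of residuals are multiplied. The errors from the two projections are uncorrelated. Hence (3.4) also recovers $\Sigma$ along the loadings.

**Theorem 4.** *Under Assumptions 1–5:*

*(a) Ranking is solvable for all $M,T\to\infty$. Indeed, $V_{CA}$ and $V_{PC}$ can be estimated with error $O_p(T^{-1/2}+M^{-1/2})$.*

*(b) Encompassing is solvable if and only if $T/M^{1/2}\to\infty$.*

*(c) Efficient weighting is solvable if and only if $T/M\to\infty$.*

*Necessity in (b) and (c) holds even if $F$ and $\Lambda$ are observed.*

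In terms of thresholds, three uncorrelated groups thus leave nothing to be gained from observing the factors. The number three cannot be reduced.

**Proposition 1.** *With two uncorrelated groups in place of three, there is an example with $r=1$ and $m=2$ in which ranking requires $T/M\to\infty$.*

**Remark 1 (Nonlinear forecasts).** Theorem 3(b) extends to any forecast that is a function of the sample and a new $(w_t,x_t)$. Along some sequence of static designs, its MSFE is at least $\sigma^2+(V_*+\mathcal R-\varepsilon)/M$ for large $M$. This is proved together with the theorem.

**Remark 2 (Scope).** As in the testing literature cited above, accuracy is a population notion. It excludes the $O(1/T)$ cost of estimating the few coefficients on the index. We assume strong factors and stable loadings. The constants are shown to be sharp over classes that contain the static designs. Knowledge of the dynamics might improve the constants, but by Theorem 1 it cannot improve the thresholds.

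## 4 Numerical Illustration

The Euro Area panel of the EA-MD-QD dataset, as used by Morico and Stauskas (2025), has $M=118$ and about 100 quarters. Suppose one factor explains 30% of the variance of the target and of a typical series, so that $V_*\approx\sigma^2$. Suppose also that the PCs are efficient and the CAs are twice as noisy, so that $\delta=d^2=\Delta_{CA}=\sigma^2$.

The table evaluates the limits in Theorem 2 at the 5% level. Its last column is the share $1-\mathcal R/g$ of the worst-case PC inefficiency that can be removed when $g=\sigma^2$. The entries come from the asymptotic formulas; they are neither simulations nor estimates.

| $T$ | Best ranking power | Best encompassing power | Removable share |
|---|---|---|---|
| 100 | 0.12 | 0.06 | 0.7% |
| 800 | 0.37 | 0.11 | 5.4% |
| 3000 | 0.81 | 0.50 | 17.7% |

A twofold difference in factor estimation variance changes the MSFE by less than 1% here. Without restrictions on $\Sigma$, detecting it with 80% power would take about seven centuries of quarterly data.

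## 5 Conclusion

Under the approximate factor structure alone, a panel with $T$ comparable to $M$ cannot reliably show whether CAs or PCs forecast better, and PCs are the minimax choice. The block structure changes this if it carries information about idiosyncratic correlation. With three uncorrelated groups, the averages of each group help to measure the noise in the others. Every required sample size then falls by a factor of $M$.

## 6 Appendix

### 6.1 Auxiliary Results

Let $Q$ be $T\times k$ and $H$ be $M\times l$, both nonrandom with bounded norm. Then
$$\|Q'EH\|\lesssim\sqrt k+\sqrt l,\qquad \|H'(E'E/T-\Sigma)H\|\lesssim\sqrt{l/T}+l/T,\tag{A.1}$$
where $\lesssim$ is a bound, up to a constant, in every fixed $L^s$ norm.

To see this, note that $\operatorname{vec}(E)$ is the image of the innovations under a linear map of bounded norm. Each $a'Eb$ with unit $a,b$ is therefore sub-Gaussian. Each $\|Eb\|^2$ is a quadratic form $\epsilon'G\epsilon$ with $\|G\|\le C$ and $\operatorname{tr}G^2\le CT$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that it deviates from its mean by more than $x$ by $2\exp\{-c\min(x^2/\operatorname{tr}G^2,\,x/\|G\|)\}$. Union bounds over $1/4$-nets give (A.1). By independence, $Q$ may depend on $(Z,u)$. Bilinear versions follow by concatenating two matrices $H$.

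We use three further elementary facts.

* If $P$ is a projection of rank $k$ that is independent of $u$, then
$$u'Pu=\sigma^2k+O_p(\sqrt k).\tag{A.2}$$
The centred diagonal part and the off-diagonal part are martingale sums with variance at most $C\operatorname{tr}P^2$.
* For $T\times r$ matrices,
$$\|P_{F+N}-P_F\|\le\|N\|\,\|(F'F)^{-1/2}\|.\tag{A.3}$$
This follows from $P_{F+N}^\perp F=-P_{F+N}^\perp N$.
* By (2.1), $\sqrt Mb(B)$ and $V(B)$ are Lipschitz in $(B,B'\Sigma B,\Lambda/\sqrt M,\alpha)$, with constants free of $M$. This holds as long as these arguments are bounded and $B'\Sigma B$ and $B'\Lambda/\sqrt M$ have singular values bounded away from zero. We refer to it as *continuity*.

Write $\rho=M^{-1/2}+T^{1/2}/M$ and $\varsigma=T^{-1/2}+M^{-1/2}$.

**Lemma A.1.** *Let $\|N\|=O_p(\sqrt{T/M})$ and $\|P_{[Z,u]}N\|=O_p(M^{-1/2})$, and put $D=[W,F+N]$. Then*
$$\|P_D-P_Z\|=O_p(M^{-1/2}),\qquad \|P_D(u-N\alpha)-P_Zu\|=O_p(\rho),$$
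*and $\|[(F+N)'P_W^\perp(F+N)]^{-1}\|=O_p(T^{-1})$.*

**Proof.** Put $\Theta=F'P_W^\perp F$, $Q=P_W^\perp F\Theta^{-1/2}$ and $\widetilde Q=Q+P_W^\perp N\Theta^{-1/2}$. Then $Q'Q=I$, $\|\widetilde Q-Q\|=O_p(M^{-1/2})$ and $P_D=P_W+P_{\widetilde Q}$. This gives the first and last claims. Next,
$$\widetilde Q'(u-N\alpha)-Q'u=-Q'N\alpha+\Theta^{-1/2}N'P_W^\perp u-\Theta^{-1/2}N'P_W^\perp N\alpha.$$
The first two terms are $O_p(M^{-1/2})$, because $Q$ and $P_W^\perp u$ lie in $\operatorname{col}[Z,u]$. The third is $O_p(T^{1/2}/M)$. The middle claim now follows from $\|Q'u\|=O_p(1)$ and $\|P_WN\|=O_p(M^{-1/2})$. ∎

**Lemma A.2.** *We have $\|P_{\widehat U}-P_\Lambda\|=O_p(\varsigma)$. If $M=O(T)$, then with probability tending to one $\operatorname{col}(X\widehat U)=\operatorname{col}(F+E\Pi_\Lambda+\Gamma)$, where*
$$\|\Gamma\|=O_p(M^{-1/2}+T^{1/2}M^{-3/2}),\qquad \|P_{[Z,u]}\Gamma\|=O_p(T^{-1/2}+M^{-1}).$$
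*If in addition $e_t$ is i.i.d. Gaussian, then $\|u'\Gamma\|=O_p(\rho)$.*

**Proof.** Let $\widehat F$ hold the $r$ leading left singular vectors of $X$, with $XX'\widehat F=\widehat F\mathcal D$. Since $\|E\|=O_p(\sqrt T+\sqrt M)$, Weyl's inequality gives $\|\mathcal D^{-1/2}\|=O_p((MT)^{-1/2})$. Hence
$$P_\Lambda^\perp\widehat U=P_\Lambda^\perp E'\widehat F\mathcal D^{-1/2}\quad\text{and}\quad P_F^\perp\widehat F=P_F^\perp E\widehat U\mathcal D^{-1/2}$$
are both $O_p(\varsigma)$. This proves the first claim.

Now let $M=O(T)$, so that $\varsigma=O(M^{-1/2})$. With $G=F+E\Pi_\Lambda$ and $\Omega=EP_\Lambda^\perp E'$, we have $XX'=G\Lambda'\Lambda G'+\Omega$. By (A.3), $\|P_G-P_{\widehat F}\|=o_p(1)$. So $J=(\Lambda'\Lambda G'\widehat F)^{-1}$ exists with probability tending to one, and $\|J\|=O_p(T^{-1/2}M^{-1})$. The eigenvector equation gives $\widehat F\mathcal DJ=G+\Gamma$ with $\Gamma=\Omega\widehat FJ$.

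For $P=P_{[Z,u]}$, (A.1) yields $\|\Omega\|=O_p(T)$, $\|P\Omega\|=O_p(\sqrt{MT})$ and $\|P\Omega P\|=O_p(M)$. Splitting $\widehat F=P_F\widehat F+P_F^\perp\widehat F$, we get
$$\|\Omega\widehat F\|=O_p(\sqrt{MT}+T/\sqrt M),\qquad \|P\Omega\widehat F\|=O_p(M+\sqrt T).$$
Multiplying by $\|J\|$ gives the two bounds on $\Gamma$.

In the i.i.d. Gaussian case, unit vectors $a_1,a_2$ independent of $E$ satisfy $a_1'\Omega a_2=a_1'a_2\operatorname{tr}(P_\Lambda^\perp\Sigma)+O_p(\sqrt M)$. Since $\|P_Fu\|=O_p(1)$, it follows that $\|u'\Omega P_F\|=O_p(\sqrt{MT})$. Also $\|u'\Omega P_F^\perp\widehat F\|=O_p(T)$. Multiply by $\|J\|$ again. ∎

**Lemma A.3.** *Let $M=O(T)$ and $l=k_j-r$. For $j\in\{CA,PC\}$, and also for $j=*$ if $M=o(T)$,*
$$S_j=\|u-Eb_j\|^2-\sigma^2l+O_p(1+\rho^2+\sqrt l+l^2/T).\tag{A.4}$$
*If $e_t$ is i.i.d. Gaussian and $j\in\{CA,PC\}$, then*
$$S_j=\|u-Eb_j\|^2-\|P_Zu\|^2+O_p(\rho+\rho^2+l),\qquad \|\widehat u_j-P_Z^\perp u+Eb_j\|=O_p(\rho+l).\tag{A.5}$$

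**Proof.** First let $B=A$ or $B=I_M$. Choose a basis $L$ of $\{b\in\operatorname{col}(B):\Lambda'b=0\}$ with $L'\Sigma L=I_l$. Then $L'\Sigma\Pi_B=0$. Put
$$N=E\Pi_B,\quad \Xi=EL,\quad D=[W,F+N],\quad \widetilde u=u-Eb_j.$$
The regressors span $\operatorname{col}[D,\Xi]$, and $y-\widetilde u\in\operatorname{col}(D)$. So $\widehat u_j=P^\perp_{[D,\Xi]}\widetilde u$. Lemma A.1 applies by (A.1), and settles the case $l=0$.

For $l\ge1$, (A.1) and Lemma A.1 give
$$\|\Xi'\Xi/T-I\|=o_p(1),\quad \|P_\Xi P_D\|=O_p(\sqrt{l/T}+M^{-1/2}),\quad \|P_\Xi Eb_j\|=O_p(\sqrt{l/M}).\tag{A.6}$$
Together with (A.2), this shows $\|P_\Xi\widetilde u\|^2=\sigma^2l+O_p(\sqrt l)$. Partitioned regression gives
$$0\le\|P_{[D,\Xi]}\widetilde u\|^2-\|P_\Xi\widetilde u\|^2\le\frac{\|P_DP_\Xi^\perp\widetilde u\|^2}{1-\|P_\Xi P_D\|^2}=O_p(1+\rho^2+l^2/T).$$
This proves (A.4), and (A.5) for fixed $l\ge1$.

For $j=PC$, apply Lemma A.1 to $N=E\Pi_\Lambda+\Gamma$. By Lemma A.2, $\|\Gamma\|=O_p(\rho)$ and
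$$\|u-N\alpha\|^2=\|u-Eb_{PC}\|^2-2u'\Gamma\alpha+O_p(\rho+\rho^2).$$
The middle term is $O_p(1+\rho)$ in general and $O_p(\rho)$ in the i.i.d. Gaussian case. ∎

We will combine this lemma with a consequence of (A.1):
$$\|u-Eb_j\|^2=\|u\|^2+\frac TMV_j-2u'Eb_j+O_p(\rho),\qquad u'Eb_j=O_p(\sqrt{T/M}).\tag{A.7}$$

**Lemma A.4.** *If $T/M^2\to\kappa\in(0,\infty]$, then*
$$\Delta(\widehat B)=(1-\widehat\pi)^2\Delta_{PC}+\widehat\pi^2\sigma^2/\kappa+o_p(1).$$

**Proof.** Use the preceding notation with $B=I_M$. Write $\widehat b=\Pi_B\widehat a+L\widehat c$, where $\widehat a$ and $\widehat c$ are the coefficients on $F+N$ and $\Xi$. By (A.6) and Lemma A.1,
$$\widehat c=(\Xi'P_D^\perp\Xi)^{-1}\Xi'P_D^\perp\widetilde u=\Xi'u/T+o_p(M^{-1/2}),$$
$$\|\widehat a-\alpha\|\le O_p(T^{-1/2})\big(\|P_D\widetilde u\|+\|\Xi\widehat c\|\big)=o_p(1).$$
By (A.2), $M\|\widehat c\|^2\to_p\sigma^2/\kappa$. Write $b_{PC}=b_*+Lc_{PC}$, so that $M\|c_{PC}\|^2=\Delta_{PC}$. By (A.1), $Mc_{PC}'\widehat c=o_p(1)$.

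Lemma A.2 gives $P_{\widehat U}\widehat b=b_{PC}+o_p(M^{-1/2})$. Hence
$$\widehat B\widehat U'\widehat b=P_{\widehat U}\widehat b+\widehat\pi P_{\widehat U}^\perp\widehat b=b_*+L\big[(1-\widehat\pi)c_{PC}+\widehat\pi\widehat c\big]+o_p(M^{-1/2}).$$
Moreover, $\|\widehat B\|=O_p(1)$ and $\Lambda'\widehat B=\Lambda'\widehat U+o_p(\sqrt M)$. So $b(\widehat B)=\widehat B(\Lambda'\widehat B)^{-1}\alpha$ differs from the displayed vector by $o_p(M^{-1/2})$. Therefore $\Delta(\widehat B)=M\|(1-\widehat\pi)c_{PC}+\widehat\pi\widehat c\|^2+o_p(1)$, and the claim follows. ∎

**Lemma A.5.** *Consider (3.1) with $k/M\to1$ and $\omega$ convergent to a positive limit.*

*(i) Let $\gamma$ be uniform on the sphere $M\|\gamma\|^2=\Delta$, with $n\Delta/(\sqrt2\omega^2M^{3/2})\to\mu<\infty$. Any test of $\gamma=0$ with asymptotic level $a$ has average power at most $\Phi(\mu-z_a)+o(1)$.*

*(ii) Let $\gamma\sim N(0,g_0I_k/(Mk))$ and $T/M^2\to\kappa<\infty$. Then $M\|\gamma\|^2\to_pg_0$. Any subspace $\widehat{\mathcal S}$ of dimension $o(M)$, chosen from $Y$ and independent random numbers, satisfies*
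$$M\operatorname{dist}^2(\gamma,\widehat{\mathcal S})\ge(1/g_0+\kappa/\omega^2)^{-1}-o_p(1).$$

**Proof.** (i) The likelihood ratio of the mixture increases in $\|Y\|$. The most powerful test therefore uses $n\|Y\|^2/\omega^2$, which is $\chi^2_k$ with noncentrality $(\mu+o(1))\sqrt{2k}$. Apply the central limit theorem.

(ii) The posterior is normal with covariance $\psi I_k$, where $\psi=(Mk/g_0+n/\omega^2)^{-1}$. Conditionally on $Y$ and $\widehat{\mathcal S}$, the variable $\operatorname{dist}^2(\gamma,\widehat{\mathcal S})/\psi$ is noncentral chi-square with $k-o(M)$ degrees of freedom. It is therefore at least $k(1-o_p(1))$. Finally, $n/(Mk)\to\kappa$. ∎

### 6.2 Proofs of the Main Results

#### 6.2.1 Proof of Lemma 1

The matrix $[\Lambda\Psi^{1/2},K]$ is a square root of $\Sigma$. A square root of $\Sigma_\gamma$ is
$$[\Lambda\Psi^{1/2},K]\begin{pmatrix}I&-\Psi^{-1/2}h\gamma'\\0&I\end{pmatrix}.$$
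Both factors and their inverses have bounded norm, so Assumption 3 holds. The other assumptions are unaffected.

If $\Lambda'b=\alpha$, then $b'\Sigma_\gamma b=\alpha'\Psi\alpha+\|K'b-\gamma\|^2$. Since $[\Lambda,K]$ is invertible, $K'b$ can take any value. Hence $V_*=M\alpha'\Psi\alpha$, and (3.2) follows.

For simulability, partition $\zeta_t$ and $\nu_t$ like $(f_t',u_{t+1})'$. Put $o_{1t}=\varpi\nu_{1t}-h\gamma'\xi_t$ and $o_{2t}=\varpi\nu_{2t}+\gamma'\xi_t$. Since $\alpha'h=1$,
$$x_t=\Lambda(\zeta_{1t}+o_{1t}+\eta_t)+K\xi_t,\qquad y_{t+1}=\theta'w_t+\alpha'(\zeta_{1t}+o_{1t})+\zeta_{2t}+o_{2t}.$$
So $\gamma$ enters the sample only through $(o_{1t},o_{2t})$.

Given the $\xi_t$, the stacked vector $o/\varpi$ is $N(H\gamma,I)$ with $H'H=\sum_t\xi_t\xi_t'/\omega^2$. Restrict $H$ to $\mathcal S$. A standard Gaussian $T\times k$ matrix has norm above $\sqrt T+\sqrt k+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\|H\|^2\le n/\omega^2$ except with probability $e^{-\sqrt T/2}$. On that event, $HY$ plus independent $N(0,I-\omega^2HH'/n)$ noise has the law of $o/\varpi$. ∎

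#### 6.2.2 Proof of Lemma 2

Let $\bar h$ and $\bar\gamma$ be the unit vectors along $h$ and $\gamma$. Define $\phi\in[0,\pi/2)$ by $\tan\phi=\|h\|\|\gamma\|$, so that $\phi=O(M^{-1/2})$. Rotate $(f_t,\xi_t)$ in one plane:
$$f_t^\gamma=f_t+\bar h[(\cos\phi-1)\bar h'f_t+\sin\phi\,\bar\gamma'\xi_t],$$
$$\xi_t^\gamma=\xi_t+\bar\gamma[(\cos\phi-1)\bar\gamma'\xi_t-\sin\phi\,\bar h'f_t].$$
These vectors are again independent standard normal. Inverting the rotation shows that the *original* panel equals $\Lambda_\gamma f_t^\gamma+\Lambda\eta_t+K_\gamma\xi_t^\gamma$, where
$$\Lambda_\gamma=\Lambda+(\cos\phi-1)\Lambda\bar h\bar h'+\sin\phi\,K\bar\gamma\bar h',$$
$$K_\gamma=K+(\cos\phi-1)K\bar\gamma\bar\gamma'-\sin\phi\,\Lambda\bar h\bar\gamma'.$$

Let $\mathbb Q_\gamma$ have factors $f_t^\gamma$, loadings $\Lambda_\gamma$, idiosyncratics $\Lambda\eta_t+K_\gamma\xi_t^\gamma$, and coefficient $\alpha_\gamma=\alpha+(1/\cos\phi-1)\bar h\bar h'\alpha$. Since $\bar h'\alpha=1/\|h\|$, we have $\alpha_\gamma'f_t^\gamma=\alpha'f_t+\gamma'\xi_t$. So the panel is unchanged, and $\gamma$ enters the target only through $\gamma'\xi_t+u_{t+1}$. The argument of Lemma 1 now gives simulability with $\omega=\sigma$.

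The quantities $\|\Lambda_\gamma-\Lambda\|/\sqrt M$, $\|\alpha_\gamma-\alpha\|$ and $\|K_\gamma-K+\Lambda h\gamma'\|$ are $O(M^{-1})$. Continuity gives the stated approximations.

Inequality (3.3) is trivial if $\Delta(B)>M\|\gamma\|^2$. Otherwise the minimiser $b$ has norm $O(M^{-1/2})$, so $\Lambda'b=\alpha+O(M^{-1})$. Then
$$V(B)=Mb'\Sigma_\gamma b+O(M^{-1})=V_*+M\|K'b-\gamma\|^2+O(M^{-1}).\qquad∎$$

#### 6.2.3 Proof of Theorem 1

*Sufficiency.* Let $M=o(T)$. By (A.2), (A.4) and (A.7),
$$\widehat\delta-\delta=O_p(\sqrt{M/T}+M^{-1}),\qquad \widehat\sigma^2-\sigma^2=O_p(T^{-1/2}+M^{-1}+M^2/T^2),$$
$$\widehat\Delta_j-\Delta_j=O_p(\sqrt{M/T}+M^{-1}+M^{3/2}/T+M^3/T^2).$$
The first bound proves (a). For (b), the last bound is $O_p(M^{3/2}/T+M^{-1/4})$, so it suffices to reject when $\widehat\Delta_{CA}$ exceeds the square root of this rate.

For (c), Lemma A.4 gives $\Delta(\widehat B)=(1-\widehat\pi)^2\Delta_{PC}+o_p(1)$. Pass to a subsequence on which $\Delta_{PC}$ converges. Either its limit is zero, or $\widehat\pi\to_p1$. In both cases $\Delta(\widehat B)\to_p0$.

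*Necessity.* Fix a dynamic design. Pass to a subsequence on which the relevant ratio and $\omega$ converge to finite limits. By Lemma 1, any procedure can be run on a sample simulated from (3.1), which changes its probabilities by $o(1)$.

(a) Put $\gamma_1=K'b_{CA}$ and $\gamma_2=K'b_{PC}$. For $b\in\operatorname{col}(A)$ with $\Lambda'b=\alpha$,
$$\|K'b-\gamma_2\|^2=(b-b_{PC})'\Sigma(b-b_{PC})\ge\underline c\,\|P_A^\perp b_{PC}\|^2.\tag{A.8}$$
By (3.2), $\delta\le-c$ under $\mathbb P_{\gamma_1}$ and $\delta\ge c$ under $\mathbb P_{\gamma_2}$. With $\mathcal S=\operatorname{span}(\gamma_1,\gamma_2)$, we have $n\|\gamma_1-\gamma_2\|^2=O(T/M)=O(1)$. So the two error probabilities cannot both vanish.

Loadings that satisfy the proviso exist for every $A$. Take $\Lambda=\sqrt M(U_1+U_2)$, where $U_1$ and $U_2$ have orthonormal columns in $\operatorname{col}(A)$ and $\operatorname{col}(A)^\perp$, respectively.

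(b) Replace the design by $\mathbb P_{\gamma_1}$, so that $\Delta_{CA}=0$, and apply Lemma 1 afresh. Now $\mathcal L(A)$ is a linear subspace of dimension $m-r$. For $\gamma$ in its orthogonal complement $\mathcal S$, we have $\Delta_{CA}=M\|\gamma\|^2$. Apply Lemma A.5(i) with $\Delta=1$ and let $a\downarrow0$. A test with vanishing size has vanishing average power, and so fails along some sequence with $\Delta_{CA}=1$.

(c) By (3.2), $\Delta(\widetilde B)\ge M\operatorname{dist}^2(\gamma,\operatorname{col}(K'\widetilde B))$. Apply Lemma A.5(ii) with $\mathcal S=\mathbb R^p$ and $g_0=1$. Under the prior, both $M\|\gamma\|^2\le2$ and $\Delta(\widetilde B)\ge c$ hold with probability tending to one. Hence $\mathbb P_\gamma(\Delta(\widetilde B)\ge c)\to1$ along some nonrandom sequence of $\gamma$ in that ball. ∎

#### 6.2.4 Proof of Theorem 2

(a) The conditions imply $\rho+\rho^2+m-r=o(\sqrt{T/M})$. By (A.5), (A.7) and (A.1),
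$$S_{CA}-S_{PC}=T\delta/M-2u'E(b_{CA}-b_{PC})+o_p(\sqrt{T/M}),$$
$$\|\widehat u_{CA}-\widehat u_{PC}\|=d\sqrt{T/M}\,(1+o_p(1)).$$
Given $u$, the variable $u'E(b_{CA}-b_{PC})$ is $N(0,\|u\|^2d^2/M)$. Both $\|u\|^2/T$ and $S_{PC}/T$ converge to $\sigma^2$, and the claim follows.

(b) Take $D$ and $\Xi$ as in Lemma A.3 with $B=I_M$, and let $S_0=\|P_D^\perp y\|^2$. Here $\Xi$ is a standard Gaussian matrix independent of $(D,y)$. So $\operatorname{col}(P_D^\perp\Xi)$ is uniformly distributed among the $p$-dimensional subspaces of $\operatorname{col}(D)^\perp$. Consequently $\mathcal F=(S_0-S_*)/(p\widehat\sigma^2)$ has the $F(p,T-q-M)$ law, and $\sqrt{p/2}\,(\mathcal F-1)\to_dN(0,1)$.

Lemma A.1, (A.4) and (A.7) give $S_{CA}-S_0=T\Delta_{CA}/M+o_p(\sqrt M)$. Hence
$$s_2=\frac{T\Delta_{CA}}{\sqrt2\,\widehat\sigma^2M^{3/2}}+\sqrt{p/2}\,(\mathcal F-1)+o_p(1).$$

(c) For ranking, write $\mathcal L(A)=\gamma_1+\mathcal C$, where $\mathcal C$ has dimension $m-r$ and is orthogonal to $\gamma_1$. Since $\delta=0$, we have $\|\gamma_1\|=\|\gamma_2\|$. Take $\gamma=\lambda(\gamma_2-\gamma_1)$ with $\lambda=\mu\sigma\sqrt{M/T}/d$, so that $\|\gamma\|=\mu\sigma/\sqrt T$. By (3.2), the values of $\delta$ and $d$ under $\mathbb P_\gamma$ are
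$$2\lambda d^2-M\|P_{\mathcal C}\gamma\|^2\qquad\text{and}\qquad\sqrt M\,\|\gamma_1+P_{\mathcal C}\gamma-\gamma_2\|.$$
Either $\mathcal C=\{0\}$ or $\lambda\to0$, so the ratio in (a) tends to $\mu$. The same holds under $\mathbb Q_\gamma$, because $T=o(M^3)$. Lemma 2 with $k=1$ and the Neyman–Pearson lemma bound the power by $\Phi(\mu-z_a)+o(1)$.

For encompassing, repeat the necessity argument for Theorem 1(b) with $\mathbb Q_\gamma$, $\omega=\sigma$ and $\Delta=\sqrt2\sigma^2\mu M^{3/2}/T$. The $O(M^{-1})$ error in $\Delta_{CA}$ does not affect $\mu$. At some point of the sphere, the power is no larger than its average. ∎

#### 6.2.5 Proof of Theorem 3 and Remark 1

(a) Let $U$ be an orthonormal basis of $\operatorname{col}(\Lambda)$ and put $G=U'\Sigma^{-1}U$. Then
$$\Delta_{PC}=Mb_{PC}'U(U'\Sigma U-G^{-1})U'b_{PC}.$$
The eigenvalue bounds imply $\Sigma\preceq(\underline c+\overline c)I-\underline c\,\overline c\,\Sigma^{-1}$. Hence
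$$U'\Sigma U-G^{-1}\preceq(\underline c+\overline c)I-\underline c\,\overline c\,G-G^{-1}\preceq(\sqrt{\overline c}-\sqrt{\underline c})^2I,$$
which is a classical inequality of Kantorovich type. Thus $\Delta_{PC}\le g+o(1)$. By Lemma A.2 and continuity, $\Delta(\widehat U)=\Delta_{PC}+o_p(1)$.

If $\kappa>0$, then $\widehat\Delta_{PC}$ is consistent, and Lemma A.4 gives
$$\Delta(\widehat B)=\frac{\Delta_{PC}}{1+\kappa\Delta_{PC}/\sigma^2}+o_p(1).$$
The leading term increases in $\Delta_{PC}$, so it is at most $\mathcal R+o(1)$.

(b) We may assume $g>0$. Start from the static design with $\Sigma=c_0I$, where $c_0=\sqrt{\underline c\,\overline c}$. Then $\Sigma_\gamma$ equals $c_0I$ off the plane spanned by $b_{PC}$ and $K\gamma$. On that plane it equals
$$c_0\begin{pmatrix}1+x^2&-x\\-x&1\end{pmatrix},\qquad x=\frac{\|\gamma\|}{\sqrt{c_0}\,\|b_{PC}\|}.$$
This matrix has determinant $\underline c\,\overline c$. Its trace is at most $\underline c+\overline c$ exactly when
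$$\|\gamma\|\le\|b_{PC}\|(\sqrt{\overline c}-\sqrt{\underline c}).\tag{A.9}$$
So the eigenvalue bounds hold throughout the ball (A.9).

Fix $g_0<g_1<g$. On the smaller ball $M\|\gamma\|^2\le g_1$ the bounds hold with a fixed margin, and hence also under $\mathbb Q_\gamma$ for large $M$. Apply (3.3) and Lemma A.5(ii) with $\omega=\sigma$ and $g_0$ close to $g$. Then select a sequence of $\gamma$ as in Theorem 1(c).

(c) In the same design, $K'b_{PC}=0$. By the identity in (A.8), $\operatorname{dist}(0,\mathcal L(A))\ge\sqrt{c_0}\|P_A^\perp b_{PC}\|$. Choose $\gamma$ on the boundary of (A.9), opposite to the point of $\mathcal L(A)$ nearest the origin. The two lengths then add, and (3.2) gives the claim.

For Remark 1, condition the prior of (b) on the smaller ball. A new $x_t$ reveals exactly $(f_t+\eta_t,\xi_t)$. So the smallest prior-averaged MSFE is
$$\sigma^2+\alpha'(I+\Psi^{-1})^{-1}\alpha+\mathbb E\|\gamma-\mathbb E(\gamma\mid\text{sample})\|^2.$$
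The second term is $V_*/M+O(M^{-2})$. To bound the third, apply Lemma A.5(ii) to the line spanned by the posterior mean. ∎

#### 6.2.6 Proof of Theorem 4

*Sufficiency.* Compute the PC weights $\widehat U_0$ on the first fifth of the sample. Compute (3.4) on the third and the last fifth, obtaining $\widehat\Sigma_1$ and $\widehat\Sigma_2$. Given $F$, these three objects are independent for large $T$. We condition on $F$, on an event of arbitrarily high probability where $\|(F'F)^{-1}\|\le C/T$ in each fifth.

We claim that, for nonrandom $H$ with $l\le T$ columns and bounded norm,
$$\|H'(\widehat\Sigma-\Sigma)H\|\lesssim\sqrt{l/T}+M^{-1/2}.\tag{A.10}$$
Put $R_j=I-A_j(\Lambda'A_j)^{-1}\Lambda'$. It has bounded norm, and $P_{XA_j}^\perp X=P_{XA_j}^\perp ER_j$. For distinct $i,j,k$, block diagonality gives $J_iR_j'\Sigma R_kJ_i=J_i\Sigma J_i$. By (A.1) and (A.3),
$$\|P_{XA_j}^\perp P_{XA_k}^\perp-(I-P_F)\|\lesssim M^{-1/2}.$$
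Substitute this into (3.4), and apply (A.1) and Hölder's inequality. The identity matrix contributes $H'\Sigma H$, up to an error $\lesssim\sqrt{l/T}$. The term $P_F$ contributes $\lesssim l/T$, and the remainder contributes $\lesssim M^{-1/2}$. This proves (A.10).

(a) Let $\widehat\varphi$ be the coefficient on $XA_1$ in the regression of $y$ on $[W,XA_1]$. Lemma A.1 gives $\Lambda'A_1\widehat\varphi=\alpha+O_p(\varsigma)$. So, by Lemma A.2, the vector $\widehat b_{PC}=P_{\widehat U_0}A_1\widehat\varphi$ satisfies $\sqrt M\|\widehat b_{PC}-b_{PC}\|=O_p(\varsigma)$.

The constraint $\Lambda'b=\alpha$ is equivalent to $P_\Lambda b=b_{PC}$. Accordingly, let $\widehat b_{CA}$ minimise $b'\widehat\Sigma_1b$ over $b\in\operatorname{col}(A)$ subject to $P_{\widehat U_0}b=\widehat b_{PC}$. Apply (A.10) to an orthonormal basis of $\operatorname{col}[A,\widehat U_0]$ and use continuity. For $j\in\{CA,PC\}$,
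$$\sqrt M\|\widehat b_j-b_j\|=O_p(\varsigma),\qquad M\widehat b_j'\widehat\Sigma_1\widehat b_j=V_j+O_p(\varsigma).$$

(b) Expanding the quadratic shows that
$$\Delta_{CA}=M\min_a(\Sigma b_{CA}-\Lambda a)'\Sigma^{-1}(\Sigma b_{CA}-\Lambda a).$$
Hence $\mathcal G=M\|P_\Lambda^\perp\Sigma b_{CA}\|^2$ lies between $\underline c\,\Delta_{CA}$ and $\overline c\,\Delta_{CA}$. Estimate it by
$$\widehat{\mathcal G}=M\widehat b_{CA}'\widehat\Sigma_1P_{\widehat U_0}^\perp\widehat\Sigma_2\widehat b_{CA}.$$
For nonrandom unit vectors $a_1,a_2$, let $v_i=(\widehat\Sigma_i-\Sigma)a_i$. By (A.10), $\mathbb E(x'v_i)^2\le C\varsigma^2\|x\|^2$ for every nonrandom $x$. Independence then gives
$$\mathbb E(v_1'P_{\widehat U_0}^\perp v_2)^2\le C\varsigma^2\,\mathbb E\|v_2\|^2\le CM\varsigma^4.$$
The terms linear in $v_i$ are $O_p(\varsigma)$. Letting $a_1,a_2$ run over an orthonormal basis of $\operatorname{col}(A)$ yields $\widehat{\mathcal G}-\mathcal G=O_p(\varsigma+\sqrt M/T)$. Reject when $\widehat{\mathcal G}$ exceeds the square root of this rate.

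(c) If $M=o(T)$, then (A.10) with $H=I_M$ gives $\|\widehat\Sigma_1-\Sigma\|=o_p(1)$. Since $\Delta(\Sigma^{-1}\Lambda)=0$, continuity gives $\Delta(\widehat\Sigma_1^{-1}\widehat U_0)=o_p(1)$.

*Necessity.* Take a static design with $\Lambda=M(A_1+A_2+A_3)$. Reveal $F$ and $\Lambda$, so that $E$ is observed. If $\Sigma=I$, then $b_*=b_{PC}\in\operatorname{col}(A)$ and $\Delta_{CA}=0$.

Let group 1 be the largest. Let $\ell\in\operatorname{col}(A)$ be the unit vector along $J_1b_{PC}$, so that $\ell'b_{PC}\ge cM^{-1/2}$. Let $\mathcal V$ be the space of vectors supported on group 1 and orthogonal to $\operatorname{col}(A)$. Its dimension is $k\ge M/3-m$. For a unit vector $v\in\mathcal V$ and $\lambda\in(0,1/2]$, put
$$\Sigma_v=I+\lambda(\ell v'+v\ell').$$
These DGPs satisfy Assumptions 1–5.

The space $\operatorname{col}[A,v]$ is invariant under $\Sigma_v$ and contains $\operatorname{col}(\Lambda)$, so it contains $b_*$. Put $\vartheta=v'b_*$. We know that
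$$\Sigma_vb_*=b_*+\lambda\vartheta\ell+\lambda(\ell'b_*)v\in\operatorname{col}(\Lambda).$$
Multiplying by $v'$ gives $\vartheta=-\lambda\ell'b_*$. Applying $P_\Lambda^\perp$ gives $\|b_*-b_{PC}\|\le2|\vartheta|$. Together these imply $\ell'b_{PC}\le2|\vartheta|/\lambda$. Therefore every index satisfies
$$\Delta(B)\ge\tfrac M2\|P_{\mathcal V}b(B)-\vartheta v\|^2\ge c\lambda^2\operatorname{dist}^2(v,\operatorname{col}(P_{\mathcal V}B)).\tag{A.11}$$
In particular, $\Delta_{CA}\ge c\lambda^2$. Now draw $v$ uniformly from the unit sphere of $\mathcal V$, and let $\widetilde v$ be an independent copy.

(b) Relative to $\Sigma=I$, the mixture likelihood ratio has second moment
$$\mathbb E\det[I-(\Sigma_v-I)(\Sigma_{\widetilde v}-I)]^{-T/2}=\mathbb E(1-\lambda^2v'\widetilde v)^{-T}\le\mathbb Ee^{2T\lambda^2|v'\widetilde v|}\le2e^{2\lambda^4T^2/k}.$$
This is bounded along any subsequence with $T=O(\sqrt M)$. By the Cauchy–Schwarz inequality, vanishing size then forces vanishing average power.

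(c) Let $\mathcal E$ be the event $\operatorname{dist}^2(v,\operatorname{col}(P_{\mathcal V}\widetilde B))\le1/2$. If the data are generated with $\Sigma=I$, independently of $v$, concentration on the sphere gives $\mathcal E$ probability at most $e^{-cM}$. The Kullback–Leibler divergence of the true joint law from this product law is $-\frac T2\log(1-\lambda^2)\le T\lambda^2$. The data-processing inequality yields
$$\mathbb P(\mathcal E)\le\frac{T\lambda^2+\log2}{cM}.$$
Along any subsequence with $T=O(M)$, a small fixed $\lambda$ makes this at most $1/2$. By (A.11), $\Delta(\widetilde B)$ then fails to vanish along some sequence of $v$. ∎

#### 6.2.7 Proof of Proposition 1

Take a static design with $r=1$, $\alpha=1$ and two blocks of size $M/2$. The CAs are the two block means. In block 1 all loadings equal one. In block 2, one seventh of the loadings equal $\sqrt7$ and the rest are zero.

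Let the idiosyncratic covariance of block $j$ have eigenvalue $\psi_j$ along that block's loadings and eigenvalue one elsewhere. Rescaled to have unit loading, the two block means have noise variances $2\psi_1/M$ and $2(\psi_2+6)/M$. Hence
$$V_{PC}=\frac{\psi_1+\psi_2}2,\qquad V_{CA}=\frac2{\psi_1^{-1}+(\psi_2+6)^{-1}}.$$
So $\delta=-15/7$ at $(\psi_1,\psi_2)=(1,7)$, and $\delta=3$ at $(7,1)$.

Start from $(1,7)$, and let $\eta_{jt}$ be the coefficient of $e_t$ along the loadings of block $j$. Add $\frac34\Lambda(\eta_{1t}-\eta_{2t})$ to $e_t$. The two coefficients become $(7\eta_{1t}-3\eta_{2t})/4$ and $(3\eta_{1t}+\eta_{2t})/4$. They are uncorrelated and their variances are exchanged, so the result is the design $(7,1)$.

Finally, $\eta_{1t}-\eta_{2t}=b'e_t=b'K\xi_t$ for some $b$ with $\Lambda'b=0$ and $\|b\|=O(M^{-1/2})$. The second design is therefore $\mathbb P_\gamma$ with $\gamma=-\frac34K'b$. By Lemma 1, the two cannot be distinguished consistently unless $T/M\to\infty$. ∎
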